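# Optimistic Caching without Prefetching: A Square-Root Law for the Gap to Belady

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic caching policies have regret that shrinks with the error of a predictor, provided that they can prefetch files for free. We determine what is achievable when a file can enter the cache only at the moment it is requested. The oracle may be any caching policy, and its error $\Delta$ is the number of hits by which it trails the offline optimum. For capacity $C$ and $T$ requests, we give one parameter-free policy whose regret against every schedule with $P$ evictions is
$$O\Big(\min\Big\{\Delta,\ \sqrt{(C+P)\,\Delta\,\ln(eT/\Delta)}\Big\}\Big).$$
We prove a matching lower bound, including the logarithm. The guarantee does not depend on the library size and allows time-varying utilities. It rests on a result that needs no predictions: the regret against a schedule can be made to scale with the square root of that schedule's own gap to the offline optimum. For next-arrival predictions with $E$ errors, we remove the logarithm and obtain the optimal regret $\Theta(\min\{E,\sqrt{(C+P)E}\})$.

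## 1 Introduction

A cache that may load any file for free can turn every correct forecast into a hit. In most systems, however, a prefetch moves the same data as the miss it prevents. Predictions can then save traffic only by telling the cache which of the files passing through it are worth keeping. This paper determines how much such predictions reduce regret.

### 1.1 Motivation

Mhaisen, Sinha, Paschos and Iosifidis [1] studied whole-file caching with a forecast $\tilde\theta_t$ of each request vector $\theta_t$. Their regret against the best static cache is $O(\sqrt{C\sum_t\|\theta_t-\tilde\theta_t\|_2^2})$, so the prediction error takes the place of the horizon. They left open how to account for the cost of prefetching, and how to compete with stronger benchmarks. We treat the two questions together.

In slot $t=1,\dots,T$, a unit-size file $r_t$ from a finite library is requested, and a hit yields utility $w_t\in[0,1]$. A *schedule* is a sequence of cache states that never prefetches:
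$$S_0=\emptyset,\qquad |S_t|\le C,\qquad S_t\subseteq S_{t-1}\cup\{r_t\}.$$
As in the regret literature, a requested file need not be admitted. The utility and the number of evictions of a schedule are
$$U_t(S)=\sum_{\tau\le t}w_\tau\mathbf 1[r_\tau\in S_{\tau-1}],\qquad P=\sum_{t\le T}|S_{t-1}\setminus S_t|.$$
Let $\mathrm{OPT}_t=\max_S U_t(S)$. For unit utilities, this is the number of hits of Belady's rule [2] with optional admission. The *gap* of a schedule is
$$G_t(S)=\mathrm{OPT}_t-U_t(S).$$

A *policy* $\Pi$ builds a random schedule online, choosing its state $\Pi_t$ after seeing $(r_t,w_t)$. Its regret against $S$ is
$$R_T(S)=U_T(S)-\mathbb E\,U_T(\Pi)=\mathbb E\,G_T(\Pi)-G_T(S).$$
The static benchmark of [1] is the case $P=0$, up to the $C$ misses that fill the cache.

The *oracle* is an arbitrary schedule $A$, whose state $A_t$ is shown to the policy after request $t$. It may come from a neural network, a recommender or a hand-tuned heuristic. Its error is
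$$\Delta=G_T(A).$$
This measure does not depend on the format of the underlying predictions, and it charges only for mistakes that cost utility. Requests, utilities and advice are fixed by an oblivious adversary.

Following the oracle gives regret at most $\Delta$. Ignoring it gives static regret $O(\sqrt{CT})$, and known combiners attain the better of the two up to constants. Under that guarantee, an oracle with $\Delta=\sqrt{CT}$ is worth nothing, even though its hit ratio converges to the optimal one. We ask whether $\Delta$ can replace $T$ under the square root.

### 1.2 Methodology and Contributions

The answer is yes, up to a logarithm that is necessary. For $C\le\Delta\le T/3$, the minimax regret against schedules with at most $P$ evictions is
$$\Theta\Big(\min\Big\{\Delta,\ \sqrt{(C+P)\,\Delta\,\ln(eT/\Delta)}\Big\}\Big).\tag{1}$$
One policy attains the upper bound for all $T$, $\Delta$ and $P$, without knowing any of them. It is exactly optimal when the oracle is, and its regret never exceeds $O(\sqrt{(C+P)T})$.

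We first prove the lower bound (Sec. 3). The same construction shows that the error measure of [1] cannot be kept. Without free prefetching, perfect next-request forecasts still leave static regret $\Omega(\sqrt{CT})$.

The main technical step is a prediction-free policy whose regret against $S$ is controlled by $G_T(S)$ (Sec. 4). It places a small buffer of credit in front of each coordinate of a mirror-descent update. We charge its movement to its gap by comparing the credits with an optimal dual solution of the offline problem. An experts scheme then tunes the parameters and brings in the oracle, which proves (1) (Sec. 5).

Finally, for oracles that predict next arrival times, a perturbed LFU rule that uses the predictions only to break ties removes the logarithm (Sec. 6).

**Notation.** We write $\theta_t=w_te_{r_t}$, $(a)_+=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector. The vector $x^t$ is the value of $x$ after slot $t$. Within one slot, $x$ and $x'$ stand for $x^{t-1}$ and $x^t$, and other time indices are dropped. We add to the library $C$ *dummy* files that are never requested. All constants hidden by $O(\cdot)$ are universal.

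## 2 Background and Related Work

### 2.1 Caching and Learning

The optimal static regret of caching is $\Theta(\sqrt{CT})$ [3, 4]. The $\sqrt T$ rate survives fetching costs [5], and Follow-the-Perturbed-Leader with fixed uniform noise attains it while admitting only requested files after the initial fill [6]. Several works combine regret-type and competitive guarantees [7, 8, 9].

Small-loss bounds in online learning replace $T$ by the total loss of the benchmark [10], which in caching is its number of misses. Our bounds use only its misses in excess of the offline optimum. This excess can be $O(C)$ when the number of misses is $\Omega(T)$.

### 2.2 Optimistic Learning and Learned Advice

Optimistic bounds of square-root type are known for static benchmarks [11, 1] and for moving ones [12]. In these works the learner changes its decision for free.

Learning-augmented paging [13] does charge for loads, and it usually predicts next arrival times. Its additive guarantees against the offline optimum are linear in the prediction error [14, 15, 16]. Skachkov et al. [16] recently determined the optimal order of the competitive ratio as a function of the total absolute error. These results concern paging with mandatory admission, and they do not give a smaller regret against benchmarks that evict rarely. Appendix A.1 summarizes the comparison.

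### 2.3 Following a Target

We use the standard fact that a prefetch can be postponed until the file is requested.

**Lemma 1.** *Let $Z_0,\dots,Z_T$ be arbitrary sets of at most $C$ files, with $F=|Z_0|+\sum_t|Z_t\setminus(Z_{t-1}\cup\{r_t\})|$ prefetches. The schedule $S_t=(S_{t-1}\cup\{r_t\})\cap Z_t$, which we say follows $Z$, satisfies $U_T(S)\ge U_T(Z)-F$.*

*Proof.* Files enter $Z_t\setminus S_t$ only through prefetches. Each request that is a hit for $Z$ and a miss for $S$ removes one file from this set. ∎

Thus a prefetch that costs at least one unit never helps, and our lower bounds also cover policies that prefetch at such a cost.

Now apply the lemma to a target that is optimal for the first $s$ requests and then jumps to $S$. This gives $\mathrm{OPT}_t\ge \mathrm{OPT}_s+U_t(S)-U_s(S)-C$. Since also $\mathrm{OPT}_t\le\mathrm{OPT}_{t-1}+1$, every schedule satisfies
$$G_t(S)\ge G_s(S)-C\quad(s\le t),\qquad G_t(S)\le G_{t-1}(S)+1.\tag{2}$$

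## 3 Achievable Regret for Caching without Prefetching

**Theorem 1.** *Consider unit utilities, a sufficiently large library and any randomized policy.*

*(i) Let $C\le\Delta\le T/3$ and $P\ge0$. There are $T$ requests, an oracle with gap at most $\Delta$, and a schedule $S$ with at most $P$ evictions such that*
$$R_T(S)\ge\frac1{24}\min\Big\{\Delta,\sqrt{(C+P)\Delta\ln(eT/\Delta)}\Big\}.$$

*(ii) Suppose that, instead of an oracle, the policy always sees the next $W$ requests. If $T\ge3(C+W)$, there are $T$ requests and a schedule $S$ without evictions such that $R_T(S)\ge\frac C9\sqrt{T/(C+W)}$.*

*Proof.* We construct a random sequence with integer parameters $b,k,h\ge1$. It consists of $b$ batches. Each batch uses $C2^k$ new files, labelled $(j,\sigma)$ with $j\in\{1,\dots,C\}$ and $\sigma\in\{0,1\}^k$. An opening round requests each of them once. It is followed by $k$ blocks of $h$ *coin rounds*. In each round of block $i$, we toss a fair coin and request once every file of the batch whose bit $\sigma_i$ equals the outcome.

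There are $\nu=bkh$ coin rounds and at most $3C\nu2^{k-1}$ requests. We pad the sequence to length $T$ with new files.

No file is requested twice in a round. Hence only coin rounds yield hits, and only for files cached when the round starts. It follows that $\mathrm{OPT}_T\le C\nu$, and that a policy with no information on future coins has at most $C\nu/2$ expected hits.

In each opening round, let $S$ admit the $C$ files whose label agrees with a majority outcome in every block. It makes $(b-1)C$ evictions. In each block it has $C(h+|X|)/2$ hits, where $X$ is a sum of $h$ independent signs. By Hölder's inequality, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{h/3}$. So for some outcome of the coins,
$$R_T(S)\ge C\sqrt{bk\nu/12}.\tag{3}$$

For (i), the oracle keeps its cache empty. Put $J=\lfloor\Delta/C\rfloor$, $b_0=1+\lfloor P/C\rfloor$ and $k_0=1+\lfloor\log_2(T/(3\Delta))\rfloor$. Choose
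$$b=\min\{b_0,J\},\qquad k=\min\{k_0,\lfloor J/b\rfloor\},\qquad h=\lfloor J/(bk)\rfloor.$$
Then $J/2\le\nu\le J$ and $bk\ge\frac12\min\{J,b_0k_0\}$. The oracle's gap is at most $C\nu\le\Delta$, the unpadded length is at most $T$, and $(b-1)C\le P$. Moreover,
$$CJ\ge\Delta/2,\qquad Cb_0\ge(C+P)/2,\qquad 3k_0\ge\ln(eT/\Delta).$$
Substituting in (3) gives $R_T(S)^2\ge\Delta\min\{\Delta,(C+P)\ln(eT/\Delta)\}/576$.

For (ii), take $b=k=1$ and insert $W$ requests for new files before each coin round. A file that yields a hit must already be cached just before these requests, when the coin is still unknown. So (3) remains valid. Take $h=\lfloor(T-2C)/(C+W)\rfloor\ge T/(6(C+W))$. ∎

With $W=1$, part (ii) gives regret $\Omega(\sqrt{CT})$ on inputs whose prediction error in the sense of [1] is zero.

## 4 Caching through Buffered Updates (`CreditCache`)

Gradient methods can move at every request, even on a cyclic sequence where moving gains nothing. We give each file a *credit* in $[0,2]$ that absorbs such fluctuations. Requests add credit, and a common price drains it, as in Young's GreedyDual [17]. Only the overflow or underflow changes the file's *score*. Scores determine caching probabilities through a shifted exponential, of the kind used for randomized paging [18, 9].

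Fix $0<\varepsilon\le1/64$ and $\ell\ge1$. Put
$$\alpha=e^{-\ell},\qquad H=\varepsilon^{-1}\ln\big(1+1/(2\alpha)\big)\le\ell/\varepsilon.$$
Define $\phi:[0,2H]\to[0,1]$ by $\phi(s)=\alpha(e^{\varepsilon s}-1)$ for $s\le H$ and $\phi(s)=1-\phi(2H-s)$ for $s\ge H$. Then
$$\frac{d\phi}{ds}=\varepsilon\big(\min\{\phi,1-\phi\}+\alpha\big).\tag{4}$$

> **Algorithm 1: `CreditCache`$(\varepsilon,\ell)$**
>
> Start with credits $c=0$. The score $s_i$ is $2H$ for dummy files and $0$ for all others. Let $x=\phi(s)$, coordinatewise. In each slot, after serving the request:
>
> 1. For a price $p$, let $c'$ be $c+\theta-p\mathbf 1$ clipped to $[0,2]$, and let $z=c+\theta-p\mathbf 1-c'$.
> 2. Let $s'$ be $s+z$ clipped to $[0,2H]$, and let $x'=\phi(s')$.
> 3. Choose $p\in[0,w]$ such that $\sum_ix'_i=C$, and adopt $(c',s',x')$.
> 4. Round $x'$ to whole files as in Appendix A.2.

At $p=0$ we have $z\ge0$, and at $p=w$ we have $z\le0$. So a suitable price exists by continuity. For the requested file $r$ and every $j\ne r$,
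$$0\le z_r\le1,\qquad -1\le z_j\le0,\qquad z_r>0\Rightarrow c'_r=2,\qquad z_j<0\Rightarrow c'_j=0.\tag{5}$$
Only the requested file gains mass. Write $\mu=x'_r-x_r$, so that $\|x'-x\|_1=2\mu$. The total movement, the fractional utility and the fractional gap are
$$M=\sum_t\mu_t,\qquad \hat U=\sum_t\langle\theta_t,x^{t-1}\rangle,\qquad \hat G=\mathrm{OPT}_T-\hat U.$$

**Theorem 2.** *For every $T$ and every schedule $S$ with $P$ evictions, Algorithm 1 satisfies*
$$R_T(S)\le\frac{6\ell(C+P)}{\varepsilon}+120\,\varepsilon\big(G_T(S)+e^{-\ell}T\big).$$

We first bound the regret by the movement, and then bound the movement by the gap.

**Lemma 2.** $U_T(S)-\hat U\le(2H+2)(C+P)+4M$.

*Proof.* Let $u^t$ be the indicator vector of $S_t$. Since $\langle u-x,\mathbf 1\rangle\le0$ and $p\ge 0$,
$$\langle u-x,\theta\rangle\le\langle u-x,\theta-p\mathbf 1\rangle=\langle u-x,c'-c\rangle+\langle u-x,z\rangle.$$
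By summation by parts, the first terms add up to
$$\langle u^T-x^T,c^T\rangle+\sum_t\langle x^t-x^{t-1},c^t\rangle+\sum_t\langle u^{t-1}-u^t,c^t\rangle\le2C+2M+2P.$$

For the second terms, $\langle x'-x,z\rangle\le2\mu$. If $z_i>s'_i-s_i$ then $x'_i=1$, and if $z_i<s'_i-s_i$ then $x'_i=0$. Therefore
$$\langle u-x,z\rangle\le\langle u-x',s'-s\rangle+2\mu.$$
Let $\beta(0,s)=\int_0^s\phi$ and $\beta(1,s)=\int_s^{2H}(1-\phi)$. Both take values in $[0,H]$. The function $B(u,s)=\sum_i\beta(u_i,s_i)$ is convex in $s$ with gradient $\phi(s)-u$, so
$$\langle u-x',s'-s\rangle\le B(u,s)-B(u,s').$$
Initially $B=CH$. The vector $u$ undergoes at most $C+2P$ coordinate changes, each of which raises $B$ by at most $H$. Hence the second terms add up to at most $2H(C+P)+2M$. ∎

The next lemma is the core of the paper.

**Lemma 3.** $M\le6\varepsilon\hat G+12\varepsilon\alpha T+6C$.

*Proof.* **Step 1: offline prices.** If $r_t$ was last requested in slot $t^-<t$, let $J_t=\{t^-+1,\dots,t\}$. A set of repeated requests can all be hits if and only if every slot lies in at most $C$ of their intervals. Interval matrices are totally unimodular, so linear programming duality gives prices $\lambda_t\ge0$ with
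$$\mathrm{OPT}_T=\sum_t(C\lambda_t+a_t),\qquad a_t=\Big(w_t-\sum_{\tau\in J_t}\lambda_\tau\Big)_+,\tag{6}$$
where $a_t=0$ for first requests. We may assume $\lambda_t\le1$, since truncating the prices at $1$ does not increase the dual objective.

Let $\omega_i^t$ be the utility of the first request for $i$ after slot $t$, or $0$ if there is none. Define the *debt* $k^t_i\in[0,1]$ as the smaller of two quantities: $\omega_i^t$, and the total price of the slots up to $t$ that come after the latest request for $i$. The latter is taken to be $\infty$ if $i$ has not been requested by slot $t$. In particular, $k^t_{r_t}=0$.

In slot $t$, put $d_i=(k_i+\lambda-\omega_i^{t-1})_+\in[0,1]$. Then $k_i+\lambda-d_i$ equals $k'_i$ for $i\ne r$, and it equals $w-a$ for $i=r$. Thus
$$k'-k=\lambda\mathbf 1-d-\theta+ae_r.\tag{7}$$

**Step 2: a lower bound on the gap.** Let $\xi=\langle x,d\rangle+a(1-x_r)\ge0$. Since $\sum_ix_i=C$, equation (7) gives
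$$\xi=C\lambda+a-\langle x,\theta\rangle-\langle x,k'-k\rangle.$$
We sum over $t$, use (6) and sum by parts:
$$\sum_t\xi_t=\hat G-\langle x^T,k^T\rangle+\langle x^0,k^0\rangle+\sum_t\langle x^t-x^{t-1},k^t\rangle\le\hat G.\tag{8}$$
Here $\langle x^0,k^0\rangle=0$ because dummy files have no debt. Each term of the last sum is nonpositive, because only $r_t$ gains mass and its debt is zero.

**Step 3: a variance potential.** Let $g=c+k$, whose coordinates lie in $[0,3]$. The request cancels in its increment:
$$g'-g=(\lambda-p)\mathbf 1-z-d+ae_r.$$
We have no control over the difference $\lambda-p$ between the offline and online prices. However, it shifts all coordinates equally, so we use a shift-invariant potential. Put $v_i=\min\{x_i,1-x_i\}$ and
$$Q(v,g)=\min_{m\in\mathbb R}\ \tfrac12\sum_iv_i(g_i-m)^2.$$
A minimizer can always be taken in $[0,3]$. Hence changing the weights costs
$$Q(v',g)-Q(v,g)\le\tfrac92\|v'-v\|_1\le9\mu.\tag{9}$$

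Let $m\in[0,3]$ be a minimizer for $(v',g')$ and put $h=g'-m\mathbf 1$. Then $|h_i|\le3$ and $\sum_iv'_ih_i=0$. By convexity of the square,
$$\begin{aligned}Q(v',g')-Q(v',g)&\le\sum_iv'_ih_i(g'_i-g_i)\\&\le-\sum_iv'_ih_iz_i+3\big(\langle x',d\rangle+a(1-x'_r)\big)\\&\le-\sum_iv'_ih_iz_i+3(\xi+\mu).\end{aligned}\tag{10}$$

It remains to show that the first term pays for the movement. If $z_i\ne s'_i-s_i$, then $v'_i=0$. So $v'_iz_i=v'_i(s'_i-s_i)$ for every $i$. Between $s_i$ and $s'_i$, the function $\min\{\phi,1-\phi\}$ stays within $|x'_i-x_i|$ of $v'_i$. Integrating (4) over this segment, whose length is at most $1$, gives
$$|\varepsilon v'_iz_i-(x'_i-x_i)|\le\varepsilon|x'_i-x_i|+\varepsilon\alpha|s'_i-s_i|.$$
By (5), a file that gains mass has $g'_i\ge2$, and a file that loses mass has $g'_i\le1$. The total mass is unchanged, so
$$\langle h,x'-x\rangle=\langle g',x'-x\rangle\ge\mu.$$
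The last two displays yield
$$-\varepsilon\sum_iv'_ih_iz_i\le-\mu+6\varepsilon\mu+3\varepsilon\alpha\|s'-s\|_1.\tag{11}$$

Combining (9)–(11) and using $18\varepsilon\le\frac12$, we obtain
$$\varepsilon\big(Q(v',g')-Q(v,g)\big)\le-\tfrac12\mu+3\varepsilon\xi+3\varepsilon\alpha\|s'-s\|_1.$$
The potential starts at zero and is nonnegative. The scores are nonnegative, start with total $2HC$, and gain at most $1$ per slot. Their total variation is therefore at most $2T+2HC$. Summing over $t$ and using (8),
$$M\le6\varepsilon\hat G+12\varepsilon\alpha T+12\varepsilon\alpha HC.$$
Finally, $2\varepsilon\alpha H=2\alpha\ln(1+1/(2\alpha))\le1$. ∎

*Proof of Theorem 2.* Let $G=G_T(S)$ and $D=(2H+2)(C+P)$. Lemma 2 gives $\hat G\le G+D+4M$. Substitute this in Lemma 3 and use $24\varepsilon\le\frac12$ to get
$$M\le12\varepsilon(G+D)+24\varepsilon\alpha T+12C.$$
By Lemma 5 in Appendix A.2, the rounded policy has expected utility at least $\hat U-M-4$. Hence
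$$R_T(S)\le D+5M+4\le2D+64C+60\varepsilon G+120\varepsilon\alpha T.$$
Since $H\le\ell/\varepsilon$ and $\ell/\varepsilon\ge64$, we have $2D+64C\le6\ell(C+P)/\varepsilon$. ∎

**Discussion.** The usual analysis of a gradient method pays about $\varepsilon$ per request for instability. Apart from the term $\varepsilon\alpha T$, Theorem 2 pays only for the utility that a clairvoyant cache could gain over the benchmark. The offline prices appear only in the proof. The credit range is twice the debt range, and this is what makes every transfer of mass go from a low value of $g$ to a high one.

## 5 Expert-based Optimism (`GapCache`)

We now remove the parameters and add the oracle. Both tasks use a switch between two schedules that compares their gaps. It adapts the switch of Skachkov et al. [16], which builds on two-state task systems [19]. Our version has a tunable factor and allows general utilities.

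> **Algorithm 2: `Mix`$_\eta(A,B)$**, for $0<\eta\le1$
>
> Draw one exponential random variable $\zeta$ with rate $\kappa=\eta/(20C)$. After request $t$:
>
> 1. Compute $\bar A_t=\max_{s\le t}G_s(A)$ and $\bar B_t=\max_{s\le t}G_s(B)$.
> 2. Put $a_t=(\bar A_t-C/\eta)_+$ and $y_t=(1+\eta)a_t-\bar B_t$.
> 3. Let $Z_t=A_t$ if $y_t\le\zeta$, and $Z_t=B_t$ otherwise. Follow $Z$ as in Lemma 1.

**Lemma 4.** *For any schedules $A$ and $B$, the policy $\Pi=\mathrm{Mix}_\eta(A,B)$ coincides with $A$ up to slot $C/\eta$. For every $T$,*
$$\mathbb E\,G_T(\Pi)\le\min\big\{(1+\eta)G_T(A),\ G_T(B)+22C/\eta\big\}.$$

The proof is in Appendix A.3. By conditioning, both bounds extend in expectation to random schedules independent of $\zeta$.

We chain these switches in the manner of [20, 7]. Take policies $A^1,A^2,\dots$ and rates $\eta_j\in(0,1]$ with $\liminf_j\eta_j=0$. Set $\Pi^j=\mathrm{Mix}_{\eta_j}(A^j,\Pi^{j+1})$, with independent thresholds. The recursion is well defined, because up to any slot $T$ it terminates at an index with $\eta_j\le C/T$. A level that becomes relevant later is simulated on the stored history. We call $\Pi^1$ the *chain*. Repeated use of Lemma 4 gives, for every $j$,
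$$\mathbb E\,G_T(\Pi^1)\le(1+\eta_j)\,\mathbb E\,G_T(A^j)+22C\sum_{i<j}\frac1{\eta_i}.\tag{12}$$

Let `GapCache` be the chain of the policies `CreditCache`$(2^{-k},2^i)$ for $k\ge6$ and $i\ge0$. They are ordered by increasing $k+i$ and have rates $\eta=2^{-k}$.

**Theorem 3.** *`GapCache` uses no predictions. For every $T$, every schedule $S$ with $P$ evictions, and every positive $Y\ge G_T(S)$, it satisfies*
$$R_T(S)=O\big(\sqrt{KY}+K\big),\qquad K=(C+P)\ln(e+T/Y).$$

*Proof.* Consider the level with $\varepsilon=2^{-k}$ and $\ell=2^i$. The reciprocals of the earlier rates sum to at most $\sum_{n\le k+i}2^{n+1}\le4\ell/\varepsilon$. So (12) and Theorem 2 give
$$R_T(S)\le\frac{95\,\ell(C+P)}\varepsilon+123\,\varepsilon\big(G_T(S)+e^{-\ell}T\big).$$
Let $\ell$ be the least power of two that is at least $\ln(e+T/Y)$. Then $e^{-\ell}T\le Y$, and $R_T(S)\le190K/\varepsilon+246\varepsilon Y$. Take for $\varepsilon$ the largest power of two not exceeding $\min\{1/64,\sqrt{K/Y}\}$. ∎

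One more switch gives the main result.

**Theorem 4.** *Let $A$ be the oracle. The policy $\Pi=\mathrm{Mix}_1(A,\texttt{GapCache})$ never prefetches. For every $T$ and every schedule $S$ with $P$ evictions, it satisfies*
$$R_T(S)\le2\Delta\qquad\text{and}\qquad R_T(S)\le O\Big(\sqrt{(C+P)\,\Delta\,\ln(eT/\Delta)}\Big),$$
*where $\Delta=G_T(A)$ and the second bound is read as $0$ when $\Delta=0$.*

*Proof.* By Lemma 4, $R_T(S)\le2\Delta-G_T(S)$. This proves the first bound. It also proves the second when $G_T(S)\ge2\Delta$.

Otherwise, apply Theorem 3 with $Y=2\Delta$. Since $\Delta\le T$, we have $K\le2(C+P)\ln(eT/\Delta)$. The last switch adds at most $22C$, so
$$R_T(S)\le\min\big\{2\Delta,\ O(\sqrt{K\Delta}+K)\big\}.$$
If $K\ge\Delta$, the first entry is at most $2\sqrt{K\Delta}$. If $K<\Delta$, the second is $O(\sqrt{K\Delta})$. ∎

**Discussion.** Theorems 1 and 4 establish (1). For fixed $C$ and $\Delta=T^\beta$ with $0<\beta<1$, the static regret is $O(T^{\beta/2}\sqrt{\ln T})$. Choosing between the oracle and a no-regret policy guarantees only $O(T^{\min\{\beta,1/2\}})$. Since $\Delta\ln(eT/\Delta)\le T$, arbitrary advice still leaves regret $O(\sqrt{(C+P)T})$.

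The proof also explains why the oracle helps. A benchmark far from the optimum is beaten by the oracle, while a benchmark close to the optimum can be learned quickly without any advice.

By slot $t$, the chain involves $O(\ln^2(t+1))$ copies of Algorithm 1. Each solves one monotone scalar equation per request. All remaining work, including the computation of $\mathrm{OPT}_t$, is polynomial in $t$ and the library size.

## 6 Caching through Perturbations and Predicted Ties (`TieCache`)

In this section utilities are equal to one. Each request comes with a prediction of the next arrival time of the same file, as in [13]. The true time is $\infty$ if the file does not return.

Two predictions are *inverted* if one has a strictly earlier true time but not a strictly earlier predicted time. Let $E$ be the least number of predictions whose deletion leaves no inverted pair. It is at most the number of wrong predictions, and at most the number of inverted pairs.

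We keep all files in a list. Files with a *live* prediction come first, sorted by predicted time, and the others follow. Initially no prediction is live.

> **Algorithm 3: `TieCache`$(L)$**, for an integer $L\ge1$
>
> Draw independent $\gamma_i$, uniform on $\{0,\dots,L-1\}$. Set the counter $n_i$ to $L$ for dummy files and to $0$ for all others. The *value* of file $i$ is $n_i+\gamma_i$. The target $Z$ consists of the $C$ files of largest value, with ties broken in list order. In each slot, after serving the request $r$:
>
> 1. If $r$ has a live prediction but is not first in the list, discard the prediction of the first file and move that file to the end. In all cases, then move $r$ to the front if it is not there.
> 2. If $n_r<2L$, increase $n_r$ by one. Make the new prediction for $r$ live and reinsert $r$ accordingly.
> 3. If $C$ counters now exceed $L$, decrease every positive counter by one.
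> 4. Follow $Z$ as in Lemma 1.

The noise is that of Kalai and Vempala [21], used for caching in [6]. The aging step resembles the Misra–Gries counter [22]. The new point is that integer noise leaves ties, and breaking them by the true next arrival makes the perturbed leader lose nothing to instability. A wrong prediction matters only if it falls on a tie.

Let $A^0$ be the schedule that keeps, after each slot, the first $C$ files of $A^0_{t-1}\cup\{r_t\}$ in list order (all of them, if there are fewer).

**Theorem 5.** *Form the chain of $A^0$ with rate $1$, followed by `TieCache`$(L)$ with rate $1/L$ for $L=1,2,4,\dots$. For every $T$ and every schedule $S$ with $P$ evictions,*
$$R_T(S)\le\min\big\{6E,\ 50\sqrt{(C+P)E}\big\}.$$
*Conversely, for every integer $E\ge3C$ and every $P\ge0$, every policy has regret at least $\frac1{72}\min\{E,\sqrt{(C+P)E}\}$ on some input with error at most $E$, against some schedule with at most $P$ evictions.*

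The proof is in Appendix A.4.

**Discussion.** The bound $6E$ is the counterpart of the linear guarantees in [14, 15, 16]. The square-root bound is asymptotically smaller whenever $C+P=o(E)$. For $P=0$ it has the same dimension-free form as the guarantee of [1], and no file is ever prefetched.

## 7 Conclusions and Future Work

Optimism does not require free prefetching. When the error of an oracle is measured by its gap to the offline optimum, the minimax regret is given by (1), and one policy attains it against static and dynamic benchmarks at once.

Our results concern one cache and files of equal size. With unequal sizes or in bipartite networks, the offline relaxation is no longer integral, so the identity (6) needs a replacement. Our lower bounds use a large library, and the exact dependence on a small library remains open. We have not optimized the constants or the rounding, and we have not evaluated the policies on traces.

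## References

[1] N. Mhaisen, A. Sinha, G. Paschos, G. Iosifidis. Optimistic no-regret algorithms for discrete caching. arXiv:2208.06414, 2022.

[2] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.

[3] G. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. *INFOCOM*, 2019.

[4] R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits on the regret of online network-caching. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[5] S. Mukhopadhyay, A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

[6] Y. Ben Mazziane, F. Faticanti, S. Alouf, G. Neglia. Efficient and optimal no-regret caching under partial observation. arXiv:2503.02758, 2025.

[7] A. Daniely, Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. *ALT*, 2019.

[8] A. Blum, C. Burch, A. Kalai. Finely-competitive paging. *FOCS*, 1999.

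[9] N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. *COLT*, 2012.

[10] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

[12] N. Mhaisen, G. Iosifidis. On the dynamic regret of following the regularized leader: optimism with history pruning. *ICML*, 2025.

[13] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[14] A. Wei. Better and simpler learning-augmented online caching. *APPROX*, 2020.

[15] Y. Emek, S. Kutten, Y. Shi. Online paging with a vanishing regret. *ITCS*, 2021.

[16] D. Skachkov, D. Ponomaryov, Y. Dorn, A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.

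[17] N. E. Young. The k-server dual and loose competitiveness for paging. *Algorithmica*, 1994.

[18] N. Bansal, N. Buchbinder, J. Naor. A primal-dual randomized algorithm for weighted paging. *J. ACM*, 2012.

[19] Y. Bartal, A. Blum, C. Burch, A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. *STOC*, 1997.

[20] M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

[21] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 2005.

[22] J. Misra, D. Gries. Finding repeated elements. *Science of Computer Programming*, 1982.

[23] N. Bansal, C. Coester, R. Kumar, M. Purohit, E. Vee. Learning-augmented weighted paging. *SODA*, 2022.

## A Appendix

### A.1 Comparative Summary with Related Work

| Work | Prefetching | Advice | Benchmark | Order of regret |
|---|---|---|---|---|
| [1] | free | next request | static | $\sqrt{C\sum_t\lVert\theta_t-\tilde\theta_t\rVert_2^2}$ |
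| [6] | not needed | none | static | $\sqrt{CT}$ |
| [15, 16] | none | next arrival | offline optimum, mandatory admission | linear in the number of errors |
| Thm. 4 | none | any policy | every schedule | $\min\{\Delta,\sqrt{(C+P)\Delta\ln(eT/\Delta)}\}$ |
| Thm. 5 | none | next arrival | every schedule | $\min\{E,\sqrt{(C+P)E}\}$ |

### A.2 Rounding

The following is a finite version of the standard rounding for fractional paging [8].

**Lemma 5.** *The vectors $x^t$ of Algorithm 1 can be rounded online to a random schedule with expected utility at least $\hat U-M-4$.*

*Proof.* Ignore the dummy files. Let $N_t$ be the least power of two that is at least $t^2$. We maintain $N_t$ virtual caches, initially empty, and follow a uniformly random one. When $N_t$ grows, we replicate every cache equally often and follow a uniformly random replica of the current one.

After slot $t$, first delete copies of each $j\ne r_t$ until it lies in at most $\lfloor N_tx^t_j\rfloor$ caches. Then add copies of $r_t$ until it lies in exactly $\lfloor N_tx^t_{r_t}\rfloor$ caches.

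To add a copy, take a cache that lacks $r_t$. Fewer than $N_tC$ copies are stored at this point, so some cache is not full. If the chosen cache is full, make room by moving to the non-full cache a file that the latter lacks. Each added copy thus causes at most one prefetch.

Let $\tau\le t$ be the latest request for file $i$. The mass $x_i$ does not increase between requests. So, by induction, the fraction of caches holding $i$ lies in $[x^t_i-1/N_\tau,\ x^t_i]$. For a file not yet requested, both the fraction and the mass are zero.

Hence a request in slot $t$ whose predecessor is in slot $\tau$ loses at most $1/N_\tau$ in expected utility. It also causes at most $\mu_t+1/N_\tau$ expected prefetches. A first request loses nothing and causes at most $\mu_t$. Each slot is the predecessor of at most one request, and $\sum_\tau1/N_\tau<2$. Lemma 1 completes the proof. ∎

### A.3 Proof of Lemma 4

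For $t\le C/\eta$ we have $\bar A_t\le t\le C/\eta$. So $y_t\le0$ and the target is $A$, which proves the first claim.

Write $\partial f_t=f_t-f_{t-1}$. Let $X^{(t)}\in\{A,B\}$ be the schedule targeted after slot $t-1$, and let $n$ be the number of changes in $X^{(1)},\dots,X^{(T)}$. By Lemma 1,
$$G_T(\Pi)\le\sum_t\big(G_t(X^{(t)})-G_{t-1}(X^{(t)})\big)+Cn.$$

For $X\in\{A,B\}$, put $\delta_t(X)=\bar X_t-G_t(X)$. By (2), this lies in $[0,C]$. Telescoping between changes of target gives
$$\sum_t\big(\delta_t(X^{(t)})-\delta_{t-1}(X^{(t)})\big)\ge\delta_T(X^{(T)})-Cn\ge\delta_T(A)-2Cn,$$
where the last step uses that $X^{(T)}=B$ implies $n\ge1$.

The target after slot $t$ is $A$ with probability $q_t=\min\{1,e^{-\kappa y_t}\}$. Because the threshold is drawn only once, $\mathbb En\le V:=\sum_t|\partial q_t|$. Thus
$$\mathbb E\,G_T(\Pi)\le\sum_t\big(q_{t-1}\partial\bar A_t+(1-q_{t-1})\partial\bar B_t\big)-\delta_T(A)+3CV.$$
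The sequence $\bar A_t-a_t=\min\{\bar A_t,C/\eta\}$ is nondecreasing. So replacing $\partial\bar A_t$ by $\partial a_t$ in the sum costs at most $\bar A_T-a_T$. With $D=\sum_tq_{t-1}\partial a_t$, we obtain
$$\mathbb E\,G_T(\Pi)\le G_T(A)-a_T+\bar B_T+\sum_tq_{t-1}\partial y_t-\eta D+3CV.\tag{13}$$

The function $F(y)=\int_0^y\min\{1,e^{-\kappa s}\}\,ds$ is concave, so $q_t\,\partial y_t\le F(y_t)-F(y_{t-1})$. Also $F(y)\le\min\{y,1/\kappa\}$, and $|\partial y_t|\le2$ by (2). Hence
$$\sum_tq_{t-1}\partial y_t\le\min\{y_T,1/\kappa\}+2V.$$

In slot $t$, the probability $q$ falls by at most $\kappa q_{t-1}(\partial y_t)_+\le2\kappa q_{t-1}\partial a_t$. Since $q_0=1$, its total rise is at most its total fall. So $V\le4\kappa D$, and $(3C+2)V\le\eta D$. Now (13) gives
$$\mathbb E\,G_T(\Pi)\le G_T(A)-a_T+\min\big\{(1+\eta)a_T,\ \bar B_T+20C/\eta\big\}.$$
The first bound of the lemma follows from $a_T\le(\bar A_T-C)_+\le G_T(A)$. The second follows from $G_T(A)-a_T\le C/\eta$ and $\bar B_T\le G_T(B)+C$. ∎

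### A.4 Proof of Theorem 5

**Corrections.** Call a move in Step 1 of Algorithm 3 a *correction*, unless it moves a file that is being requested for the first time.

Whenever a prediction is discarded, it forms an inverted pair with the live prediction of the requested file. Neither prediction is live afterwards, so these pairs are disjoint. Hence there are at most $E$ of them. Each accounts for at most two corrections in its own slot, and one more when the demoted file returns. Every correction arises in this way, so there are at most $3E$ corrections.

**The schedule $A^0$.** We show that $G_T(A^0)\le3E$, by a potential argument in the style of [23]. Fix a schedule $S$, and let
$$\Psi=\max_I\big(|S\cap I|-|A^0\cap I|\big)\ge0,$$
where $I$ ranges over the prefixes of the list, including the empty one. Initially $\Psi=0$. Moving one file in the list raises $\Psi$ by at most one, and does not change it if the file is in neither cache.

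After Step 1, the file $r$ is first. Delete it from both caches. The new potential is at most $\Psi-\mathbf 1[r\in S_{t-1}]+\mathbf 1[r\in A^0_{t-1}]$. Reinserting $r$ in the list and then adding it to both caches leaves the potential unchanged.

Shrinking the benchmark's cache to $S_t$ cannot raise the potential. If $A^0$ now drops the last of its $C+1$ files, every affected prefix still contains $C$ files of $A^0$, and so has value at most zero. Summing over slots gives $U_T(S)-U_T(A^0)\le3E$.

**The policy `TieCache`$(L)$.** We show that
$$R_T(S)\le2L(C+P)+3E/L.\tag{14}$$

After every slot, at least $C$ counters are at least $L$, and fewer than $C$ exceed $L$. Indeed, aging is triggered only when a counter has just gone from $L$ to $L+1$, and aging returns that counter to $L$. Consequently, whatever the list order, a file with counter $0$ is outside $Z$ and a file with counter $2L$ is inside $Z$.

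Let $\Phi$ be the total value of $Z$. Aging leaves $Z$ unchanged and lowers $\Phi$ by $C$. Step 2 can bring only $r$ into $Z$, because either the value of $r$ strictly increases, or $n_r=2L$ and $r$ stays in $Z$. Moving a file that has never been requested does not affect $Z$. So every entry into $Z$, other than that of $r$ in Step 2, is caused by a correction.

Call a slot a *virtual hit* if $r\in Z$ after Step 1. In any other slot, $C$ files have strictly larger value than $r$, because $r$ wins all ties. The values are integers, so increasing $n_r$ then leaves $\Phi$ unchanged. In a virtual hit, Step 2 raises $\Phi$ by at most one.

Let $\sigma$ count the requests that find $n_r=2L$, all of which are virtual hits. Let $\rho$ count the aging steps. The number of virtual hits is then at least
$$\sigma+C\rho+\Phi_T-\Phi_0.$$

Now consider the sum of the counters of the files held by $S$. It starts at zero and ends at most at $\Phi_T$. It rises by one at each hit of $S$ with $n_r<2L$. It falls by at most $C$ per aging step and by at most $2L$ per eviction. Therefore
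$$U_T(S)\le\sigma+C\rho+2LP+\Phi_T.$$
Since $\Phi_0\le2LC$, there are at least $U_T(S)-2L(C+P)$ virtual hits.

A first request is never a virtual hit. Any later virtual hit is a real hit, unless the file entered $Z$ through a correction after its previous request. Each correction lets at most one file enter. Moving file $i$ changes $Z$ only if $n_i+\gamma_i$ equals the $C$-th largest value among the other files. The list and the counters do not depend on $\gamma$, so this event has probability at most $1/L$. This proves (14).

**The chain.** By (12), the chain has expected gap at most $6E$. Thus $R_T(S)\le6E$, and $R_T(S)\le0$ if $G_T(S)\ge6E$. Otherwise, (12) and (14) give, for each power of two $L$,
$$R_T(S)\le\frac{G_T(S)}L+2\Big(2L(C+P)+\frac{3E}L\Big)+22CL\le26L(C+P)+\frac{12E}L.$$
If $E\ge C+P$, take the largest power of two $L\le\sqrt{E/(C+P)}$, which gives $50\sqrt{(C+P)E}$. If $E<C+P$, then $6E\le6\sqrt{(C+P)E}$.

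**The lower bound.** Use the instance of Theorem 1(i) with $T=E$ and $\Delta=E/3$, and let every prediction be $\infty$. These predictions reveal nothing, and their error is at most $T=E$. The regret is at least $\frac1{72}\min\{E,\sqrt{(C+P)E}\}$. ∎
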